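# Learning Combinations of Sigmoids Without Nearby Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear combination of sigmoids can be learned in polynomial time by estimating its gradient at random points and clustering the estimates. Each estimate is computed from many almost parallel queries. We ask whether such queries are necessary, and what learning costs when every two queries must have correlation at most $\mu$. In high dimension, polynomial time turns out to suffice for every fixed $\mu>0$. Products of $t$ labels reveal the hidden units as soon as $\mu>1/(2t-1)$, and this threshold is sharp for statistics of degree $t$. If $\mu$ vanishes and the number of queries stays polynomial, time $\exp(\tilde O(\mu^{-2}))$ suffices. We match this exponent, up to logarithms, with lower bounds of low-degree and statistical query type that hold for every choice of queries.

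## 1 Introduction

The difficulty of learning a model with hidden units depends on who picks the inputs. Two-layer networks that resist all known efficient methods under random covariates can often be recovered quickly from chosen queries. The usual explanation is that a learner who chooses queries can measure derivatives, by asking about points that are close together. A similar belief underlies defenses that monitor a deployed model for similar queries (Juuti et al., 2019; Chen et al., 2020).

We test this explanation on the model of Ioannidis and Montanari (2017),

$$\mathbb E\{y\mid x\}=r(x)=\sum_{\ell=1}^k u_\ell\, f(\langle w^\ell,x\rangle),\qquad f(z)=\tanh(\beta z),\quad x\in\mathbb R^d. \tag{1}$$

They recover the vectors $w^\ell$ by clustering gradient estimates. Their method takes polynomially many calls to a value oracle, but exponentially many Gaussian covariates. We interpolate between these two settings through the *coherence* of the *design*, that is, of the list of nonzero query points $x^{(1)},\dots,x^{(n)}$:

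$$\max_{i\ne j}\frac{|\langle x^{(i)},x^{(j)}\rangle|}{\|x^{(i)}\|\,\|x^{(j)}\|}.$$

Three remarks explain this choice.

- The value oracle algorithm queries unit Gaussian perturbations of centers drawn from $\mathsf N(0,\xi_0^2I)$, with $\xi_0\gg1$. Its coherence is close to $1$.
- Gaussian covariates have coherence $O(\sqrt{(\log n)/d})$. So does any design that no efficient test can tell from a Gaussian sample.
- A bound on coherence forbids repeated and nearby queries, and little else. The points may have any lengths, and may satisfy linear relations known only to the learner.

Our approach exploits such relations. Take $t$ far-apart random points with a prescribed average $z$, and multiply their labels. As a function of $z$, the expected product is smooth except on the hyperplanes $\langle w^\ell,z\rangle=0$. Its high derivatives therefore point along the $w^\ell$, and can be clustered like gradients.

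Let $P$ bound the parameters of the problem. We prove that coherence $\mu$ permits learning with $P^{O(1/\mu)}$ queries and time. Thus, in high dimension, polynomial time is possible even if all queries meet at angles between $89^\circ$ and $91^\circ$. A second algorithm uses $P^{O(1)}$ queries and time $\exp(O(\mu^{-2}\log^2P))$. Conversely, on *every* design of coherence $\mu$, the labels of a suitable random mixture are close to $D$-wise independent fair coins. This holds for $D<1+1/\mu$ even when the design is very large, and for $D$ of order $(\mu\log n)^{-2}$.

Section 2 discusses earlier work, and Section 3 presents the algorithms. The theorems are stated in Section 4 and proved in Sections 5 and 6. The appendices contain the proofs of the lemmas and of Theorem 2.

## 2 Related Work

Efficient query algorithms are known for ReLU networks (Chen et al., 2021) and for sums of separated ridge functions (Liu, 2025). Diakonikolas et al. (2024) use queries to learn multi-index models agnostically. These algorithms compare values at nearby points, or need accurate values, which are normally obtained from noisy labels by repetition. Learning from random walks (Bshouty et al., 2005; Cornacchia et al., 2026) also relies on nearby points. We know of no earlier polynomial-time algorithm for (1), under pairwise separation alone, whose queries are pairwise far apart.

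Under Gaussian covariates, tensor methods are efficient when the $w^\ell$ are robustly linearly independent (Janzamin et al., 2015). Without this assumption, the algorithms of Chen et al. (2022) for mixtures of linear classifiers are superpolynomial, and statistical query lower bounds are known (Goel et al., 2020; Diakonikolas et al., 2020, 2023). We use the planar instance from the last two papers. Their bounds concern independent Gaussian covariates, whereas ours let the learner choose the design. Positive combinations of ReLUs are now learnable in polynomial time (Diakonikolas et al., 2026; Zheng, 2026). Positivity does not help in (1), because $f$ is odd.

On the Boolean cube, Canetti and Karchmer (2021) learn decision trees from queries that look random, under a cryptographic assumption. Karchmer (2023) deduces limits on defenses against model extraction. Our lower bounds are evidence that nothing similar is possible for (1) with noisy labels and queries that look Gaussian.

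Several of our tools are borrowed. The clustering step is that of Ioannidis and Montanari (2017). Combining values along a random linear relation goes back to self-correction (Blum et al., 1993), and our second estimator imitates local decoding on random subspaces. Lemma 6.2 applies Maurey's sampling argument (Pisier, 1981), which Rudelson and Vershynin (2008) used for sparse recovery. We use that lemma in the way Alon and Rödl (2005) use a count of independent sets. Low degree as a proxy for running time is surveyed by Kunisky et al. (2019).

## 3 Modeling Assumptions and Learning Algorithm

### 3.1 Modeling Assumptions

On input $x$, the oracle returns a label $y\in[-M,M]$ with mean $r(x)$, independently across calls. We assume $u_0\le|u_\ell|\le1$ and $\frac12\le\|w^\ell\|\le2$. The directions $\omega^\ell=w^\ell/\|w^\ell\|$ satisfy

$$1-\langle\omega^\ell,\omega^{\ell'}\rangle^2\ge\kappa^2\qquad(\ell\neq\ell').$$

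Ioannidis and Montanari take unit norms and bound the least singular value of $[w^1|\cdots|w^k]$ from below. Their first theorem uses that bound only through the pairwise condition above, which allows $k>d$.

Changing the signs of both $u_\ell$ and $w^\ell$ leaves $r$ unchanged, so we measure error by $\operatorname{dist}(a,b)=\min\|a\pm b\|$. An algorithm *recovers the directions* if it returns exactly $k$ unit vectors, one within distance $\delta$ of each $\omega^\ell$.

The learner knows $\beta$ and an integer

$$P\ge\max\{d,\,k,\,M,\,\beta,\,1/\beta,\,1/\kappa,\,1/u_0,\,1/\delta\}.$$

The constants $c,C,C_0,\dots$, and those in $O(\cdot)$, are absolute. We take $P$ larger than an absolute constant, which is fixed after all the others. Time counts arithmetic operations.

### 3.2 Intuition Behind our Approach

Far from the origin, $r$ is close to

$$r_\infty(x)=\sum_\ell u_\ell\operatorname{sign}\langle\omega^\ell,x\rangle .$$

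Let $h_1,\dots,h_t$ be independent standard Gaussian vectors with average $\bar h$, and set

$$\Psi(z)=\mathbb E\prod_{i=1}^t r_\infty(z+h_i-\bar h). \tag{2}$$

The perturbations $h_i-\bar h$ are large, which keeps the queries apart. Each of them alone would blur the jumps of $r_\infty$. However, they sum to zero.

Expand the product in (2). If a term involves two different hidden units, its $t$ arguments have a nondegenerate Gaussian law, so the term is smooth in $z$. If it involves unit $\ell$ only, its arguments sum to exactly $t\langle\omega^\ell,z\rangle$. They can then all be positive only on one side of the hyperplane normal to $\omega^\ell$. This leaves a jump in the derivative of order $t-1$.

### 3.3 Gradient Estimation

Let $\xi_0$ and $R$ be large parameters. Given a center $\xi$, we compute a vector $w(\xi)$ in one of two ways.

- **Product estimator of degree $t$.** Put $\lambda=(2t(\xi_0^2+2))^{-1/2}$. Draw one uniformly random unit vector $v$, shared by all centers. A *trial* draws independent standard Gaussian vectors $g,g',h_1,\dots,h_t$ and obtains labels $y_1,\dots,y_t$ at the points
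$$x_i=R\big(\lambda(\xi+g+g')+h_i-\bar h\big). \tag{3}$$
The estimate $w(\xi)$ is the average, over $n_0$ independent trials, of
$$g\;\mathrm{He}_{2t}(\langle v,g'\rangle)\;y_1\cdots y_t, \tag{4}$$
where $\mathrm{He}_{2t}$ is the monic Hermite polynomial of degree $2t$.

- **Subspace estimator of dimension $s$.** The estimate $w(\xi)$ is the average of $g\,\hat r(R(\xi+g))$ over $n_0$ standard Gaussian vectors $g$. The value $\hat r(z)$ is obtained without querying near $z$. We draw a random $s$-dimensional subspace through $z$ and query random points in it. We then fit a combination of sigmoids on that subspace and evaluate the fit at $z$. Appendix C gives the details.

### 3.4 Candidate Generation Algorithm

**Algorithm 1.**

1. Draw $m_0=P\xi_0$ independent centers $\xi^j\sim\mathsf N(0,\xi_0^2I)$, and compute each $w(\xi^j)$.
2. Discard the estimates of norm less than $w_0$, and normalize the others.
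3. Return a maximal subset of these candidates whose pairwise distances are at least $1/(2P)$.

With either estimator, all queries are chosen before any label is seen.

## 4 Main Results

### 4.1 Learning from Incoherent Designs

**Theorem 1.** *Let $2\le t\le P$. With the product estimator of degree $t$ and suitable parameters, Algorithm 1 uses $P^{O(t)}$ queries and time. With probability at least $1-\delta$, it recovers the directions, and its design has coherence at most*

$$\frac1{2t-1}+C\sqrt{\frac{t\log P}{d}}.$$

For any $\mu\in(0,1)$ with $d\ge C\mu^{-3}\log P$, the choice $t=\lceil1/\mu\rceil+1$ gives coherence at most $\mu$ at cost $P^{O(1/\mu)}$. This is polynomial for fixed $\mu$. The next theorem keeps the number of queries polynomial all the way down to the coherence of a Gaussian sample.

**Theorem 2.** *Let $\mu\in(0,1)$ and $d\ge C\mu^{-2}\log P$. With the subspace estimator and suitable parameters, Algorithm 1 uses $P^{O(1)}$ queries and time $\exp(O(\mu^{-2}\log^2P))$. With probability at least $1-\delta$, it recovers the directions, and its design has coherence at most $\mu$.*

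### 4.2 Lower Bounds for Arbitrary Incoherent Designs

Let $k$ be odd, and let $B\in\mathbb R^{d\times2}$ have independent standard Gaussian entries. The *random fan* is the uniform mixture of logistic classifiers with labels $y\in\{\pm1\}$ and

$$u_\ell=\frac1k,\qquad w^\ell=\frac{Bp^\ell}{\sqrt d},\qquad p^\ell=\Big(\cos\frac{2\pi\ell}k,\ \sin\frac{2\pi\ell}k\Big).$$

With probability at least $1-2e^{-cd}$, both singular values of $B/\sqrt d$ lie in $[\frac12,2]$. The fan then satisfies our assumptions with $u_0=1/k$ and $\kappa=\frac14\sin\frac\pi k\ge\frac1{2k}$. The slope $\beta$ is arbitrary.

Fix $n\ge4$ and $\mu>0$. A positive integer $D$ is *admissible* if $k\sigma\ge12\log(nk)$, where either

- **(a)** $(D-1)\mu<1$ and $\sigma=\sqrt{1-(D-1)\mu}$, or
- **(b)** $D\le(20\,\mu\log 4n)^{-2}$ and $\sigma=1/(16D)$.

**Theorem 3.** *Let $D$ be admissible. Fix any design with at most $n$ points and coherence at most $\mu$. The law of its labels under the random fan, averaged over $B$, is within total variation distance $3/n^2$ of a law under which every $D$ labels are independent fair signs.*

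Under the second law, every polynomial of degree at most $D$ in the labels has the same mean as under pure noise. Its coefficients may depend in any way on the design, and on how the design was generated.

We next allow adaptivity. A *statistic of degree $t$* is a polynomial

$$T(y)=\sum_{1\le|S|\le t}a_S\,y_S,\qquad y_S=\prod_{i\in S}y_i,\qquad\sum_Sa_S^2\le1.$$

Its standard deviation under pure noise is at most one. A *learner of degree $t$ and tolerance $\tau$* works in rounds. In each round it may add points to its design, and it names such a statistic. It then receives a number within $\tau$ of the expected value $T(r(x^{(1)}),r(x^{(2)}),\dots)$. For $t=\tau=1$, this is a fixed-design version of the statistical query model. The gradient estimators of Ioannidis and Montanari all have degree one.

**Theorem 4.** *Consider a learner of degree $t$ and tolerance $\tau$ that runs for $Q$ rounds and outputs a unit vector. Suppose its design always has at most $n$ points and coherence at most $\mu$. Let $1\le q\le k^2/2$ be an integer such that $D=2qt$ is admissible, with $t=1$ in case (b). For some valid way of answering, the probability that the output is within distance $1/2$ of a direction of the random fan is at most*

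$$\frac1{n^2}+\frac3d+2Q\Big(\frac{8q}{k^2\tau^2}\Big)^q .$$

We draw three conclusions, taking $n$ and $k$ polynomial in $d$.

First, the threshold $1/(2t-1)$ is sharp. Above it, Theorem 1 uses $dm_0=P^{O(1)}$ statistics of degree $t$. Their number does not depend on the tolerance, since multiplying $n_0$ by $\tau^2$ compensates for tolerance $\tau$. Below it, Theorem 4 with $q=1$ forces $Q=\Omega(k^2\tau^2)$ once $k/\log d$ is large. Additional queries then no longer lift a statistic of degree $t$ out of the noise. For linear estimators, the threshold is coherence $1$.

Second, let $\mu\to0$ and $k=d^{\Omega(1)}$. Then $q$ can be any constant in case (a), so every learner of bounded degree and tolerance one needs superpolynomially many rounds. For these learners, polynomial time is possible exactly when $\mu$ stays bounded away from zero.

Third, Theorem 2 uses linear statistics only, so Theorem 4 applies to it. In its range of $\mu$, and for $\mu^{-2}\le k\le n$, the optimal number of such statistics is $\exp(\tilde\Theta(\mu^{-2}))$, where $\tilde\Theta$ hides powers of $\log d$. At the coherence of a Gaussian sample, this is $\exp(\tilde\Theta(d))$, however the points are arranged.

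These lower bounds concern restricted families of algorithms, and they use the label noise of the mixture. We do not determine the logarithmic factors, or the cost for query budgets between those of Theorems 1 and 2.

## 5 Proof of Theorem 1

The two lemmas of this section are proved in Appendix A.

### 5.1 Clustering the Candidates

**Lemma 5.1.** *Let $\xi_0\ge P^{10}$. Let $a_1,\dots,a_k$ be functions on $\mathbb R$, independent of the centers, such that*

1. *$|a_\ell(z)|\le w_0/P^3$ whenever $|z|\ge P^2$, and*
2. *$|a_\ell|\ge2w_0$ on a subset of $[-1,1]$ of length at least $1$.*

*Outside an event of probability $P^{-2}$, Algorithm 1 recovers the directions whenever*

$$\Big\|w(\xi^j)-\sum_\ell a_\ell(\langle\omega^\ell,\xi^j\rangle)\,\omega^\ell\Big\|\le\frac{w_0}{P^2}\quad\text{for all }j. \tag{5}$$

### 5.2 Characterizing the Expected Product

**Lemma 5.2.** *The function in (2) has the form*

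$$\Psi(z)=\sum_\ell u_\ell^t\,\psi(\langle\omega^\ell,z\rangle)+\Psi_0(z).$$

*Here $\psi=\psi_-$ on $(-\infty,0]$ and $\psi=\psi_+$ on $[0,\infty)$. The functions $\psi_\pm$ and $\Psi_0$ are smooth everywhere, and their derivatives of order at most $2t+1$ along unit vectors are bounded by $K=P^{C_1t}$. The jumps $J_j=\psi_+^{(j)}(0)-\psi_-^{(j)}(0)$ vanish for $j<t-1$, and $J_{t-1}\ge1$.*

By Gaussian integration by parts,

$$\bar w(\xi):=\mathbb E\big\{g\,\mathrm{He}_{2t}(\langle v,g'\rangle)\,\Psi(\lambda(\xi+g+g'))\big\}=\nabla_\xi\,\partial_v^{2t}\;\mathbb E\,\Psi\big(\lambda(\xi+\sqrt2\,g)\big).$$

Let $\boldsymbol\delta$ denote the Dirac mass at zero. In the sense of distributions, the derivative of order $2t+1$ of $z\mapsto\psi(\lambda z)$ equals $\sum_{j=t-1}^{2t}J_j\lambda^j\boldsymbol\delta^{(2t-j)}$ plus a function bounded by $K\lambda^{2t+1}$. Writing $\phi_2$ for the density of $\mathsf N(0,2)$, we obtain

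$$\Big\|\bar w(\xi)-\sum_\ell a_\ell(\langle\omega^\ell,\xi\rangle)\,\omega^\ell\Big\|\le(k+1)K\lambda^{2t+1}, \tag{6}$$

where

$$a_\ell(z)=u_\ell^t\,\langle v,\omega^\ell\rangle^{2t}\sum_{j=t-1}^{2t}J_j\lambda^j\phi_2^{(2t-j)}(z).$$

The last sum equals $\lambda^{t-1}\chi(z)\phi_2(z)$ for a polynomial $\chi$ of degree $t+1$. Since $\lambda\le1$, the coefficients of $\chi$ are at most $P^{O(t)}$ in absolute value. The leading one has absolute value $J_{t-1}2^{-(t+1)}\ge2^{-(t+1)}$.

With probability at least $1-k\sqrt d\,P^{-4}\ge1-P^{-2}$, we have $|\langle v,\omega^\ell\rangle|\ge P^{-4}$ for all $\ell$. Fix such a $v$. Remove from $[-1,1]$ the points within $1/(2t+2)$ of the real part of a root of $\chi$. The remaining set has length at least $1$, and $|\chi|\ge(4t+4)^{-(t+1)}$ on it. Condition 2 of Lemma 5.1 therefore holds with

$$w_0=\lambda^{t-1}P^{-C_2t},$$

where $C_2$ does not depend on $\xi_0$. For $|z|\ge P^2$, the assumption $t\le P$ gives

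$$|a_\ell(z)|\le\lambda^{t-1}P^{O(t)}|z|^{t+1}e^{-z^2/4}\le w_0/P^3 .$$

This is condition 1.

Now take $\xi_0=P^{C_0}$ with an integer $C_0\ge C_1+C_2+10$. Since $\lambda\le1/\xi_0$, the right side of (6) is at most $w_0/(3P^2)$. Moreover, $m_0=P^{O(1)}$ and $w_0\ge P^{-O(t)}$.

### 5.3 Concentration and Coherence

We have $|f(z)-\operatorname{sign}z|\le2e^{-2\beta|z|}$, and a Gaussian density of variance at least $1/2$ is bounded by $1$. So every Gaussian vector $X$ with covariance at least $I/2$, and with any mean, satisfies

$$\mathbb E\,|r(RX)-r_\infty(X)|\le\frac{4k}{\beta R}. \tag{7}$$

Condition on $\xi,g,g'$, and replace the factors of the product one at a time. By (7), the mean of $y_1\cdots y_t$ is within $4tk^t/(\beta R)$ of $\Psi(\lambda(\xi+g+g'))$. Since $\mathbb E\,\mathrm{He}_{2t}^2=(2t)!$, it follows that, conditionally on $\xi$,

$$\|\mathbb E\,w(\xi)-\bar w(\xi)\|\le\frac{4tk^t\sqrt{(2t)!}}{\beta R},\qquad \mathbb E\|w(\xi)-\mathbb E\,w(\xi)\|^2\le\frac{d\,(2t)!\,M^{2t}}{n_0}.$$

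Take $R$ and $n_0$ equal to $P^{Ct}$ with $C$ large. Then (6), Chebyshev's inequality and a union bound over the centers give (5) with probability at least $1-P^{-2}$. By Lemma 5.1, the directions are recovered. The number of queries is $n=tm_0n_0=P^{O(t)}$, and the running time is of the same form.

It remains to bound the coherence. After division by $R$, the queries (3) are jointly Gaussian and centered, and their $d$ coordinates are i.i.d. In one coordinate:

- each query has variance $\frac1{2t}+1-\frac1t=\frac{2t-1}{2t}$;
- two queries of the same trial have covariance $\frac1{2t}-\frac1t=-\frac1{2t}$;
- two queries of different trials with the same center have covariance $\lambda^2\xi_0^2\le\frac1{2t}$;
- queries with different centers are independent.

All correlations are thus at most $1/(2t-1)$ in absolute value. We may assume $d\ge Ct\log P$, since the claimed bound otherwise exceeds $1$. By Bernstein's inequality, with probability at least $1-P^{-2}$, all inner products and squared norms, divided by $d$, are within $O(\sqrt{\log(nP)/d})$ of their means. This gives the stated coherence. The total failure probability is at most $4P^{-2}\le\delta$. ∎

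## 6 Proof of Theorems 3 and 4

The two lemmas of this section are proved in Appendix B.

### 6.1 Well-Conditioned Sets of Queries

Let $e_i=x^{(i)}/\|x^{(i)}\|$, and let $G$ be the Gram matrix of these vectors. Each $Z_i=B^{\mathsf T}e_i$ is a standard Gaussian vector in the plane. Define

$$F_i(z)=\mathbb 1\{\|z\|^2\le k\sigma/2\}\sum_{\ell=1}^kf\Big(\frac{\|x^{(i)}\|}{\sqrt d}\langle p^\ell,z\rangle\Big),\qquad H_i=F_i(Z_i).$$

By admissibility,

$$\mathbb P\big\{r(x^{(i)})\ne H_i/k\text{ for some }i\big\}\le ne^{-k\sigma/4}\le n^{-2}. \tag{8}$$

**Lemma 6.1.** *We have $|H_i|\le1$. If the principal submatrix $G_S$ satisfies $G_S\succeq\sigma^2I$, then $|\mathbb E\prod_{i\in S}H_i|\le\eta^{|S|}$, where $\eta=n^{-6}$.*

Call a set of indices *good* if each of its subsets $S$ of size at most $D$ satisfies $G_S\succeq\sigma^2I$. In case (a), every set is good, by Gershgorin's theorem. In case (b) this can fail, because about $1/\mu$ queries may sum to zero. The next lemma shows that such relations are rare.

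**Lemma 6.2.** *In case (b), there is a family $\mathcal U$ of index sets with $\sum_{U\in\mathcal U}2^{-|U|}\le n^{-2}$, such that every set that is not good contains a member of $\mathcal U$.*

In both cases, therefore, a uniformly random set of indices is good with probability at least $1-n^{-2}$. In particular, some set and its complement are both good.

### 6.2 Independence of the Labels

Draw a uniformly random index set $\mathcal I$. Given $B$ and $\mathcal I$, draw independent signs $\tilde y_i$, with mean $2H_i/k$ for $i\in\mathcal I$ and mean zero otherwise. Given $B$ alone, these signs are independent with means $H_i/k$. By (8), their law is within $n^{-2}$ of the law of the true labels.

Fix a good $\mathcal I$. Let $\nu$ be the conditional law of $\tilde y$, and put $b_S=\mathbb E_\nu\,\tilde y_S$. This vanishes unless $S\subseteq\mathcal I$, so Lemma 6.1 gives

$$\varepsilon:=\sum_{1\le|S|\le D}|b_S|\le(1+\eta)^n-1\le n^{-2}.$$

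We remove these biases as in Alon et al. (2003). For $b_S\ne0$, let $\nu_S$ be uniform on $\{y:y_S=-\operatorname{sign}b_S\}$. The only nonempty product with nonzero mean under $\nu_S$ is $y_S$. Hence, under the law

$$\frac1{1+\varepsilon}\Big(\nu+\sum_{1\le|S|\le D}|b_S|\,\nu_S\Big),$$

every nonempty product of at most $D$ labels has mean zero. Equivalently, every $D$ labels are independent fair signs. This law is within $\varepsilon$ of $\nu$. The property is preserved by averaging over good $\mathcal I$, and the other sets have probability at most $n^{-2}$. This proves Theorem 3. ∎

### 6.3 Adaptive Learners

First let $T$ be a statistic of degree $t$ that involves only the indices of a good set. Given $B$, let $\tilde y_i$ now be independent signs with means $H_i$. Since $T$ is multilinear, $T(H/k)=\mathbb E\{T(\tilde y/k)\mid B\}$.

The function $y\mapsto T(y/k)^{2q}$ is nonnegative on the cube and has degree at most $D$. Each of its Fourier coefficients is therefore at most its uniform mean in absolute value. By Jensen's inequality and Lemma 6.1,

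$$\mathbb E\,T(H/k)^{2q}\le\mathbb E\,T(\tilde y/k)^{2q}\le(1+\eta)^n\,\mathbb E_{\rm unif}\,T(y/k)^{2q}\le2\,(2q/k^2)^q .$$

The last step uses $2q\le k^2$ and Bonami's inequality $\|\sum_Sc_Sy_S\|_{2q}^2\le\sum_S(2q-1)^{|S|}c_S^2$ (O'Donnell, 2014, Chapter 9).

In case (a), this covers every statistic. In case (b), a linear statistic is the sum of two statistics on good sets. In either case, Minkowski's and Markov's inequalities give

$$\mathbb P\{|T(H/k)|>\tau\}\le2\Big(\frac{8q}{k^2\tau^2}\Big)^q. \tag{9}$$

Let the oracle answer zero whenever this is valid. Fix the learner's random choices, and consider the run in which all answers are zero. Its design, its $Q$ statistics and its output $\hat w$ do not depend on $B$. By (8) and (9), the actual run coincides with it except with probability $n^{-2}+2Q(8q/k^2\tau^2)^q$.

If $\hat w$ is within distance $1/2$ of some $\omega^\ell$, its projection on the column space of $B$ has norm at least $7/8$. The squared norm of this projection has mean at most $2/d$, so this event has probability at most $3/d$. This proves Theorem 4. ∎

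## A Proofs of the Lemmas on Candidates and Products

### A.1 Proof of Lemma 5.1

For $\ell\ne\ell'$, the joint density of $\langle\omega^\ell,\xi^j\rangle$ and $\langle\omega^{\ell'},\xi^j\rangle$ is at most $1/(2\pi\kappa\xi_0^2)$. So both are smaller than $P^2$ in absolute value with probability at most $P^5/\xi_0^2$. Summing over pairs and centers gives at most $P^8/(2\xi_0)\le P^{-2}/2$.

The projection $\langle\omega^\ell,\xi^j\rangle$ falls in the set of condition 2 with probability at least $1/(3\xi_0)$. The probability that some $\ell$ has no such center is thus at most $ke^{-P/3}\le P^{-2}/2$.

Exclude these two events and assume (5). By condition 1, each $w(\xi^j)$ is within $2w_0/P^2$ of a multiple of a single $\omega^\ell$. Since

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|},$$

each candidate is within distance $4/P^2\le\delta$ of that $\omega^\ell$. By condition 2, every $\ell$ has a candidate. Candidates for the same unit are within distance $8/P^2<1/(2P)$ of each other. Candidates for different units are at distance at least $\kappa-8/P^2>1/(2P)$. Step 3 therefore returns exactly one candidate per unit. ∎

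### A.2 Proof of Lemma 5.2

We use the following bound. Let $\zeta$ be Gaussian with covariance at least $\rho^2I$, and let $|F|\le1$. Then $z\mapsto\mathbb EF(z+\zeta)$ is smooth, and

$$|\partial_{v_1}\cdots\partial_{v_j}\,\mathbb EF(z+\zeta)|\le(\sqrt j/\rho)^j\prod_i\|v_i\|. \tag{10}$$

To see this, split off from $\zeta$ a sum of $j$ independent $\mathsf N(0,\rho^2I/j)$ vectors, and put one derivative on each of their densities.

**Terms with two different units.** Expand (2) as a sum over $(\ell_1,\dots,\ell_t)\in[k]^t$, and let $\Psi_0$ collect the terms in which the $\ell_i$ are not all equal. For such a term, put $\zeta_i=\langle\omega^{\ell_i},h_i-\bar h\rangle$. For $a\in\mathbb R^t$,

$$\operatorname{Var}\sum_ia_i\zeta_i=\sum_i\|a_i\omega^{\ell_i}-m\|^2,\qquad m=\frac1t\sum_ia_i\omega^{\ell_i}.$$

Choose $i$ with $|a_i|$ maximal, and $i'$ with $\ell_{i'}\ne\ell_i$. The sum is at least

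$$\tfrac12\|a_i\omega^{\ell_i}-a_{i'}\omega^{\ell_{i'}}\|^2\ge\tfrac12\kappa^2a_i^2\ge\frac{\kappa^2}{2t}\|a\|^2.$$

The linear map $z\mapsto(\langle\omega^{\ell_i},z\rangle)_i$ has norm at most $\sqrt t$. By (10), the derivatives of $\Psi_0$ of order $j\le2t+1$ are at most $k^t(t\sqrt{2j}/\kappa)^j=P^{O(t)}$.

**Terms with one unit.** These equal $u_\ell^t\psi(\langle\omega^\ell,z\rangle)$, where

$$\psi(z)=\mathbb E\prod_i\operatorname{sign}(z+\zeta_i)$$

and $\zeta$ is now a standard Gaussian vector in the hyperplane $\sum_i\zeta_i=0$ of $\mathbb R^t$. Expand the product using $\operatorname{sign}=2\cdot\mathbb 1_{>0}-1$, and again using $\operatorname{sign}=1-2\cdot\mathbb 1_{<0}$. This gives

$$\psi(z)=\psi_-(z)+2^t\,\mathbb P\{\zeta_i>-z\ \ \forall i\}=\psi_+(z)+(-2)^t\,\mathbb P\{\zeta_i<-z\ \ \forall i\},$$

where $\psi_\pm$ collect the terms that involve a proper subset of the coordinates. Any proper subset of the $\zeta_i$ has covariance at least $I/t$. So $\psi_\pm$ are smooth, and (10) gives $|\psi_\pm^{(j)}|\le3^t(t\sqrt j)^j=P^{O(t)}$ for $j\le2t+1$.

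Because the $\zeta_i$ sum to zero, the first probability vanishes for $z\le0$ and the second for $z\ge0$. Let $\Sigma=\{b\in\mathbb R^t:\sum_ib_i=0,\ b_i\ge-1\}$. This simplex has $(t-1)$-dimensional volume $t^{t-1/2}/(t-1)!$. For $z\ge0$,

$$\psi_+(z)-\psi_-(z)=2^t\,\mathbb P\{\zeta\in z\Sigma\}=\frac{2^tz^{t-1}}{(2\pi)^{(t-1)/2}}\int_\Sigma e^{-z^2\|b\|^2/2}\,db.$$

Hence $J_j=0$ for $j<t-1$, and $J_{t-1}=2\sqrt t\,(2t/\sqrt{2\pi})^{t-1}\ge1$. ∎

## B Proofs of the Lemmas for the Lower Bounds

### B.1 Proof of Lemma 6.1

Write $f=\int_0^1(\mathbb 1\{f>a\}-\mathbb 1\{f<-a\})\,da$. For fixed $z\in\mathbb R^2$ and $a$, the unit vectors $p$ with $f(\langle p,z\rangle)>a$ form an open arc. Those with $f(\langle p,z\rangle)<-a$ form an open arc of the same length. The numbers of points $p^\ell$ in the two arcs differ by at most one, so $|F_i|\le1$.

The function $F_i$ is odd and invariant under rotation by $2\pi/k$. Since $k$ is odd, rotation by $\pi/k$ changes its sign. Its Fourier coefficients of order $|j|<k$ therefore vanish on every circle about the origin.

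Let $g$ be a standard Gaussian vector in the plane, and let $\|z\|=b$. In polar coordinates $(\varrho,\theta)$, with the angle measured from $z$,

$$\mathbb EF_i(z+\sigma g)=\int_0^{\sqrt{k\sigma/2}}\frac{\varrho}{\sigma^2}\,e^{-\frac{\varrho^2+b^2}{2\sigma^2}}\Big[\frac1{2\pi}\int_0^{2\pi}F_i(\varrho,\theta)\,e^{x\cos\theta}\,d\theta\Big]d\varrho,\qquad x=\frac{\varrho b}{\sigma^2}.$$

The Fourier coefficients of $e^{x\cos\theta}$ are the Bessel values $I_j(x)=I_{-j}(x)\ge0$, and $\sum_jI_j(x)e^{j\sigma}=e^{x\cosh\sigma}$. The bracket thus has absolute value at most

$$\sum_{|j|\ge k}I_j(x)\le2e^{x\cosh\sigma-k\sigma}.$$

Since $\sigma\le1$, we also have $\varrho^2+b^2-2\varrho b\cosh\sigma\ge-\varrho^2\sinh^2\sigma\ge-2\varrho^2\sigma^2$. Therefore

$$|\mathbb EF_i(z+\sigma g)|\le\frac k{2\sigma}e^{-k\sigma/2}\le k^2(nk)^{-6}\le\eta .$$

If $G_S\succeq\sigma^2I$, then $(Z_i)_{i\in S}$ has the law of $(Z_i'+\sigma g_i)_{i\in S}$, where the $g_i$ are standard Gaussian vectors, independent of each other and of the $Z_i'$. Conditioning on the $Z_i'$ and applying the last bound to each factor proves the lemma. ∎

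### B.2 Proof of Lemma 6.2

Put $\Lambda=\log4n$ and $E=G-I$. The entries of $E$ are at most $\mu$ in absolute value, and $\mu^2D\Lambda^2\le1/400$.

For each integer $j\ge1/(6\mu^2D)$, up to the size of the design, set

$$L_j=\lceil128\mu^2Dj\Lambda\rceil\le134\mu^2Dj\Lambda .$$

For each average $b$ of $L_j$ signed standard basis vectors, include in $\mathcal U$ the set of indices of the $j$ entries of $Eb$ that are largest in absolute value. Ties are broken by index. This contributes at most $(2n)^{L_j}\le e^{134j/400}\le2^{j/2}$ sets of size $j$. Every such $j$ is at least $66\Lambda^2$, so

$$\sum_{U\in\mathcal U}2^{-|U|}\le\sum_{j\ge66\Lambda^2}2^{-j/2}\le n^{-2}.$$

A set that is not good contains some $S$ with $|S|\le D$ that supports a unit vector $a$ with $\|\sum_ia_ie_i\|<\sigma$. It follows that $\|a+Ea\|_\infty<\sigma$, where the maximum is over all indices of the design.

Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the absolute values of the entries of $a$. Choose $j$ to maximize $\sqrt j\,a_{(j)}$, and put $\theta=a_{(j)}$. Then $a_{(i)}\le\theta\sqrt{j/i}$ for all $i$, so

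$$1\le\|a\|_1\le2\theta\sqrt{jD}\le2\theta D.$$

In particular $\sigma\le\theta/8$. This gives $\theta\le\theta/8+\mu\|a\|_1$, and hence $j\ge1/(6\mu^2D)$.

Draw $L_j$ indices independently with probabilities $|a_i|/\|a\|_1$. Let $b$ be the average of the corresponding basis vectors, each taken with the sign of $a_i$. By Hoeffding's inequality, a given entry of $\|a\|_1Eb$ differs from that of $Ea$ by more than $\theta/4$ with probability at most

$$2\exp\Big(-\frac{L_j\theta^2}{32\mu^2\|a\|_1^2}\Big)\le2e^{-\Lambda}=\frac1{2n}.$$

So some $b$ satisfies $\big\|a+\|a\|_1Eb\big\|_\infty\le3\theta/8$. For this $b$, at least $j$ entries of $\|a\|_1Eb$ have absolute value at least $5\theta/8$. All entries outside $S$ have absolute value at most $3\theta/8$. The member of $\mathcal U$ defined by $j$ and $b$ is therefore contained in $S$. ∎

## C Proof of Theorem 2

**Reduction to evaluating $r$.** Take $\xi_0=P^{10}$ and $w_0=1/(5P)$. With $\phi_1$ the standard normal density,

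$$\mathbb E\{g\,r_\infty(\xi+g)\}=\sum_\ell2u_\ell\,\phi_1(\langle\omega^\ell,\xi\rangle)\,\omega^\ell .$$

The functions $a_\ell=2u_\ell\phi_1$ satisfy both conditions of Lemma 5.1. By (7) and the Cauchy–Schwarz inequality, replacing $r_\infty(\cdot)$ by $r(R\,\cdot)$ moves this mean by at most $k\sqrt{8/(\beta R)}$. An average of $n_0$ terms has mean squared error at most $dk^2/n_0$. Each $g$ has norm at most $P$, except with probability $e^{-cP^2}$.

Take $R$ and $n_0$ to be large fixed powers of $P$. Then (5) holds with probability $1-O(P^{-2})$, provided that

$$|\hat r(z)-r(z)|\le P^{-5} \tag{11}$$

at all $N=m_0n_0$ points $z=R(\xi+g)$. Each of these points has law $\mathsf N(0,\rho^2I)$, where $\rho=R\sqrt{1+\xi_0^2}=P^{O(1)}$.

**The queries.** Let $s\le d$. For each point $z$, draw independent uniform unit vectors $\theta_0,\dots,\theta_{n_1}\in\mathbb R^s$, and a matrix $A_0\in\mathbb R^{d\times s}$ with independent $\mathsf N(0,\rho^2)$ entries. Set

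$$A=A_0(I-\theta_0\theta_0^{\mathsf T})+z\theta_0^{\mathsf T},$$

and obtain labels $y_i$ at the points $A\theta_i$, for $1\le i\le n_1$. Given $\theta_0$, the entries of $A$ are independent $\mathsf N(0,\rho^2)$. So $A$ is independent of $\theta_0$, although $A\theta_0=z$.

**The fit.** Let $F(\theta)=r(A\theta)$, and let $\gamma=P^{-20}/N$. Except with probability $ke^{-cP^2}\le\gamma$, all vectors $A^{\mathsf T}w^\ell$ lie in the ball of radius $\rho P$ in $\mathbb R^s$. Let $\mathcal N$ be a $(\gamma/\beta)$-net of this ball. A grid gives $|\mathcal N|=P^{O(s)}$. For $\|\alpha\|_1\le k$, define

$$F_\alpha(\theta)=\sum_{b\in\mathcal N}\alpha_b\,f(\langle b,\theta\rangle),\qquad\hat L(\alpha)=\frac1{n_1}\sum_{i=1}^{n_1}\big(F_\alpha(\theta_i)^2-2y_iF_\alpha(\theta_i)\big).$$

This is a convex quadratic function of $\alpha$, and the labels enter it only through $|\mathcal N|$ linear statistics. We compute $\hat\alpha$ that minimizes it to within $\gamma$, in time polynomial in $|\mathcal N|$, $n_1$ and $P$. We return $\hat r(z)=F_{\hat\alpha}(\theta_0)$.

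Condition on $A$, and let $n_1=\lceil CP^2\gamma^{-2}\log(|\mathcal N|/\gamma)\rceil$. By Hoeffding's inequality, with probability at least $1-\gamma$, all the averages of $f(\langle b,\theta_i\rangle)f(\langle b',\theta_i\rangle)$ and of $y_if(\langle b,\theta_i\rangle)$ are within $\gamma/2$ of their means. They remain within $\gamma$ if the linear statistics are reported with tolerance one. With norms taken in $L^2$ of the uniform measure on the sphere, it follows that

$$\big|\hat L(\alpha)-\big(\|F_\alpha-F\|^2-\|F\|^2\big)\big|\le3k^2\gamma\quad\text{whenever }\|\alpha\|_1\le k.$$

Rounding each $A^{\mathsf T}w^\ell$ to the net gives an $\alpha$ with $\|F_\alpha-F\|\le k\gamma$. Hence $\|F_{\hat\alpha}-F\|^2\le8k^2\gamma$.

The point $\theta_0$ is uniform and independent of $(A,\hat\alpha)$, and $F(\theta_0)=r(z)$. By Markov's inequality, (11) fails at $z$ with probability at most $8k^2\gamma P^{10}+2\gamma\le P^{-2}/N$. A union bound over the $N$ points and Lemma 5.1 now give recovery. The number of queries is $Nn_1\le P^{C_3}$, where $C_3$ does not depend on $s\le d$. The running time is $P^{O(s)}$.

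**Coherence.** Put $\mu'=\mu/20$ and $s=\lceil C_4\mu^{-2}\log P\rceil$, with $C_4$ large in terms of $C_3$. The hypothesis of the theorem ensures $s\le d$. Each query splits as

$$A\theta_i=A_0\theta_i^\perp+\langle\theta_0,\theta_i\rangle z,\qquad\theta_i^\perp=\theta_i-\langle\theta_0,\theta_i\rangle\theta_0 .$$

By concentration on the sphere, Bernstein's inequality and a union bound, the following hold with probability at least $1-P^{-2}$.

- For each $z$, we have $\|z\|\le2\rho\sqrt d$, and $|\langle\theta_i,\theta_j\rangle|\le\mu'$ for $0\le i<j\le n_1$.
- All inner products and squared norms of the vectors $A_0\theta_i^\perp/(\rho\sqrt d)$, over all points $z$, are within $\mu'$ of their conditional means given the $\theta$'s.

These conditional means are zero for queries attached to different points $z$, and at most $2\mu'$ in absolute value for distinct queries attached to the same point. For squared norms they lie in $[1-\mu',1]$.

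After division by $\rho\sqrt d$, the second term of each query has norm at most $2\mu'$. The rescaled queries therefore have norms at least $0.8$, and inner products at most $8\mu'$ in absolute value. Their coherence is at most $12.5\,\mu'\le\mu$. The total failure probability is $O(P^{-2})\le\delta$, and the running time is $P^{O(s)}=\exp(O(\mu^{-2}\log^2P))$. ∎
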